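# Can a large sample estimate more than (log n)/(2 log log n) cumulants?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kagan and Nagaev showed that, under Bernstein's condition, about $l(n)=(\log n)/(2\log\log n)$ sample moments are simultaneously consistent. For light-tailed populations many more moments can be estimated. We prove that for sample cumulants $l(n)$ is an asymptotic barrier for every nondegenerate non-Gaussian population with all moments finite, whatever its tails, while for a Gaussian population the barrier is $2l(n)$. Under Bernstein's condition both barriers are sharp. No other estimator passes them uniformly over $n^{-1/2}$-perturbations of the population. The proof rests on a distribution-free estimate for the influence functions of high-order cumulants.

*MSC:* primary 62F12; secondary 62E10, 60E15

*Keywords:* Large sample; Cumulants; Consistency; Characterization of the Gaussian distribution; Appell polynomials

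## 1. Introduction

Suppose that $X,X_1,\dots,X_n$ are independent with a common distribution $F$. Throughout, $F$ is nondegenerate and has finite moments $\alpha_k$ of every order. Its cumulants $\kappa_k$ are defined by the formal power series

$$M(t)=\sum_{k\ge0}\alpha_k\frac{t^k}{k!},\qquad \log M(t)=\sum_{k\ge1}\kappa_k\frac{t^k}{k!}.$$

Replacing $\alpha_k$ by $a_{n,k}=(X_1^k+\dots+X_n^k)/n$ gives the sample cumulants $\hat\kappa_{n,k}$. We write $F\in\mathcal B$ when Bernstein's condition

$$|\alpha_k|\le k!\,H^k,\qquad k=1,2,\dots \tag{1}$$

holds for some $H$, and we put $l(n)=(\log n)/(2\log\log n)$.

Kagan and Nagaev (2001) proved that for $F\in\mathcal B$ the largest error among the first $(1-\delta)l(n)$ sample moments tends to zero in probability. They also proved that this fails for $(1+\delta)l(n)$ moments, provided that

$$|\alpha_k|=k!\,H^k(1+o(1)),\qquad k\to\infty. \tag{2}$$

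Their lower bound thus concerns one estimator and one kind of tail. They pointed out that some condition like (2) is needed: for a population on $(0,b)$ with $b<1$, all the sample moments are simultaneously consistent.

The first $k$ moments and the first $k$ cumulants determine each other. We show that when the error is measured on the cumulants, light tails are of no help, and the number $l(n)$ can be improved for exactly one family of populations, by exactly a factor of two. Put

$$\nu(F)=\begin{cases}2&\text{if $F$ is Gaussian,}\\ 1&\text{otherwise.}\end{cases}$$

With no condition like (1) or (2), the largest error among the first $(\nu(F)+\delta)l(n)$ sample cumulants tends to infinity in probability. Under (1), the largest error among the first $(\nu(F)-\delta)l(n)$ tends to zero. In a local minimax sense the lower bound extends to all estimators.

The reason lies in the Appell polynomials of $F$ (see, e.g., Avram and Taqqu, 1987), defined by

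$$\frac{e^{tx}}{M(t)}=\sum_{j\ge0}A_j(x)\frac{t^j}{j!}. \tag{3}$$

The polynomial $A_j$ is monic of degree $j$ and is the influence function of $\kappa_j$. Our main analytic result says that, uniformly in $F$, some $A_j$ with $j$ close to $k$ has $E|A_j(X)|\ge(c\lambda_k)^j$, where

$$\lambda_k=\max_{2\le m\le k}k^{1-1/m}\left(\frac{|\kappa_m|}{m!}\right)^{1/m}. \tag{4}$$

For a Gaussian population $\lambda_k$ has order $\sqrt k$. Every other population has infinitely many nonzero cumulants, by the theorem of Marcinkiewicz (1939), and so $\lambda_k\ge k^{1-o(1)}$. The equations $k^{k/2}=\sqrt n$ and $k^k=\sqrt n$ lead to $2l(n)$ and $l(n)$.

For fixed $k$ and a Gaussian population with variance $\sigma^2$, the asymptotic variance $k!\sigma^{2k}/n$ of the $k$th sample cumulant is classical. Ferreira et al. (1997) used it as a rule for deciding how many cumulants to compute, and Prasad and Menicucci (2004) obtained the matching Cramér–Rao bound. These results suggest the value $2l(n)$. Tang et al. (2026) found minimax rates for cumulant tensors of fixed order in growing dimension. Angeletti et al. (2011) studied a critical order for sample moments in a special class of tails.

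Quantitative versions of Marcinkiewicz's theorem were given by Chen et al. (2019), who bound the gaps between nonzero cumulants of bounded variables, and by Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021), who deduce approximate normality from zero-free regions. To our knowledge, neither the uniform lower bound for $A_j$ nor the barrier for all non-Gaussian populations has appeared before.

## 2. Results

**Theorem 1.** *Let $F$ be nondegenerate with all moments finite, and let $\delta>0$.*

(i) *If $K_n\ge(\nu(F)+\delta)l(n)$, then for every $C>0$*

$$\lim_{n\to\infty}P\Big\{\max_{1\le j\le K_n}|\hat\kappa_{n,j}-\kappa_j|>C\Big\}=1.$$

(ii) *If $F\in\mathcal B$ and $k_n\le(\nu(F)-\delta)l(n)$, then for every $\varepsilon>0$*

$$\lim_{n\to\infty}P\Big\{\max_{1\le j\le k_n}|\hat\kappa_{n,j}-\kappa_j|>\varepsilon\Big\}=0.$$

In particular, a nondegenerate population with all moments finite is Gaussian if and only if its first $\lfloor\frac32l(n)\rfloor$ sample cumulants are simultaneously consistent. The contrast with moments is already visible for a population on $\{0,1\}$. All its sample moments coincide, so infinitely many are simultaneously consistent, but only about $l(n)$ sample cumulants are.

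For arbitrary estimators one has to let the population vary, and a parametric model may be too small for this purpose. In the Poisson model, for instance, the sample mean estimates all the cumulants at once. Let $\mathcal U(F,\varepsilon)$ be the set of distributions $G\ll F$ with $|dG/dF-1|\le\varepsilon$, equipped with the $L^\infty(F)$ distance between densities. For estimators $T_{n,j}=T_{n,j}(X_1,\dots,X_n)$ put

$$\pi_n(G,C)=P_G\Big\{\max_{1\le j\le K_n}|T_{n,j}-\kappa_j(G)|\le C\Big\}.$$

**Theorem 2.** *Let $F$ be nondegenerate with all moments finite, let $\delta>0$, and let the estimators $T_{n,j}$ be arbitrary.*

(i) *If $K_n\ge(\nu(F)+\delta)l(n)$, then for every $C>0$*

$$\lim_{n\to\infty}\ \inf_{G\in\mathcal U(F,n^{-1/2})}\pi_n(G,C)=0.$$

(ii) *If $K_n\ge(1+\delta)l(n)$ and $0<\varepsilon<1$, then every $G$ in a residual (hence dense) subset of $\mathcal U(F,\varepsilon)$ satisfies $\liminf_n\pi_n(G,C)=0$ for all $C>0$.*

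In part (ii) the population $G$ does not depend on $n$. If $F\in\mathcal B$, then $\mathcal U(F,\varepsilon)\subset\mathcal B$. The sample cumulants then reach order $(1-\delta)l(n)$ at every point of this neighbourhood, and no estimator reaches $(1+\delta)l(n)$ at every point.

Both lower bounds come from the following inequality. For $0<\eta\le1/2$ put

$$J=\{j:(1-\eta)k\le j\le k\},\qquad D_k=\max_{j\in J}\big(E|A_j(X)|\big)^{1/j}.$$

**Theorem 3.** *There are $c>0$ and $k_0$, depending only on $\eta$, such that for every nondegenerate $F$ with all moments finite*

$$D_k\ge c\lambda_k,\qquad k\ge k_0.$$

*For even $k$ one also has $D_k\le8\lambda_k$.*

The maximum over $J$ cannot be replaced by the single index $k$. If $X=\pm1$ with equal probabilities, then $e^{tX}/M(t)=1+X\tanh t$, so $A_k(X)=0$ for every even $k\ge2$.

We prove Theorem 3 first. Write $\|\xi\|_p=(E|\xi|^p)^{1/p}$. For a power series $f$, let $f_j$ be the coefficient of $t^j$, and for a polynomial put $|f|_r=\sum_j|f_j|r^j$. From (3),

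$$A_j(x+y)=\sum_{m=0}^j\binom jmA_{j-m}(x)y^m, \tag{5}$$

$$EA_j(X+y)=y^j,\qquad x^k=\sum_{j=0}^k\binom kjA_j(x)\alpha_{k-j}. \tag{6}$$

In particular $EA_j(X)=0$ for $j\ge1$. Replacing $X$ by $aX+b$ multiplies the random variable $A_j(X)$ by $a^j$, and multiplies $\lambda_k$ and $D_k$ by $|a|$. The sequence $\lambda_k$ is nondecreasing.

**Lemma 1.** *If $\alpha_1=0$, $k\ge2$ and $1\le j\le k$, then*

$$|\alpha_j|\le\big(4\lambda_k\sqrt{j/k}\big)^j,\qquad |A_j(x)|\le(|x|+4\lambda_k)^j.$$

*For even $k$ and any $\alpha_1$,*

$$\|A_j(X)\|_{k/j}\le(8\lambda_k)^j,\qquad 1\le j\le k. \tag{7}$$

**Proof.** Take $\alpha_1=0$ and $\lambda_k=1$, so that $|\kappa_m|/m!\le k^{1-m}$ for $2\le m\le k$. For $r=\sqrt{jk}/2\le k/2$,

$$\sum_{m=2}^k\frac{|\kappa_m|}{m!}r^m\le\frac{2r^2}{k}=\frac j2.$$

The numbers $\alpha_j/j!$ and $A_j(0)/j!$ are coefficients of $\exp(\pm\log M)$. Hence $|\alpha_j|$ and $|A_j(0)|$ are at most $j!\,e^{j/2}r^{-j}\le(4\sqrt{j/k})^j$. The bound for $A_j(x)$ follows from (5). For even $k$ we get $\|X\|_k\le4$, and (7) follows. $\square$

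**Lemma 2.** *There is $C_\eta\ge1$ such that $\lambda_k\le C_\eta\max(D_k,\|X-\alpha_1\|_k)$ for all $F$ and all $k\ge2$.*

**Proof.** We show that a truncation of $M$ has no zeros in a large disc; passing from this to bounds on cumulants is standard.

Assume that $\alpha_1=0$ and that the maximum equals 1. The expectation of $|X|^k+\sum_{j\in J}|A_j(X)|$ is at most $k+2\le2^k$. So there is $x_0$ with $|x_0|\le2$ and $|A_j(x_0)|\le2^k$ for all $j\in J$. Put

$$Q(t)=\sum_{j\le k}E(X-x_0)^j\frac{t^j}{j!},\quad R(t)=\sum_{j<(1-\eta)k}A_j(x_0)\frac{t^j}{j!},\quad \tilde R(t)=\sum_{j\in J}A_j(x_0)\frac{t^j}{j!}.$$

Then $|Q_j|\le3^j/j!$ and $(R+\tilde R)Q=1+O(t^{k+1})$. The terms of $RQ-1$ of degree at most $k$ are those of $-\tilde RQ$. Its other terms involve only coefficients $Q_j$ with $j>\eta k$. For $r=\beta k$ with $0<\beta\le1/6$, this gives

$$|RQ-1|_r\le e^{3r}(2e)^k\beta^{k/2}+|R|_r\,e^k(3\beta)^{\eta k}. \tag{8}$$

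We bound $|R|_r$ as in Mahler (1960). Let $\mathfrak m(f)$ be the geometric mean of $|f|$ on the circle $|t|=r$. It is multiplicative, and Jensen's formula gives $|f(0)|\le\mathfrak m(f)\le|f|_r\le2^{\deg f}\mathfrak m(f)$. Since $Q(0)=1$,

$$|R|_r\le2^k\mathfrak m(R)\le2^k\mathfrak m(RQ)\le2^k|RQ|_r.$$

For sufficiently small $\beta=\beta(\eta)$, (8) now yields $|RQ-1|_r\le\frac14+\frac14|RQ|_r$. Hence $|RQ-1|_r\le2/3$, and $Q$ has no zeros in $|t|\le r$.

In this disc $\log Q$ is analytic, vanishes at 0, and has real part at most $3r$. By Carathéodory's inequality its $m$th coefficient has modulus at most $6r^{1-m}$. For $2\le m\le k$ that coefficient is $\kappa_m/m!$. Thus $|\kappa_m|/m!\le k^{1-m}\beta^{-m}$, that is, $\lambda_k\le1/\beta$. $\square$

The next lemma is the main step.

**Lemma 3.** *There are $c>0$ and $k_0$, depending only on $\eta$, such that $D_k\ge c\|X-\alpha_1\|_k$ for all $F$ and all $k\ge k_0$.*

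**Proof.** Suppose not. Then along a sequence $k\to\infty$ there are distributions $F$, depending on $k$, with

$$\alpha_1=0,\qquad E|X|^k=1,\qquad D_k\to0.$$

Call a quantity *negligible* if the $k$th root of its modulus tends to 0, uniformly in any other variables involved. Multiplication by $C^k$, with $C$ fixed, preserves this property. If $A^*(x)=\sum_{j\in J}|A_j(x)|$, then $EA^*(X)$ is negligible. By Lemmas 1 and 2, with $b=4C_\eta$ and $k$ large,

$$|\alpha_j|\le\big(b\sqrt{j/k}\big)^j,\qquad |A_j(x)|\le(|x|+b)^j,\qquad 1\le j\le k. \tag{9}$$

We shall show that $F$ concentrates near finitely many points, and then that only the point 0 matters.

*Step 1: the tails.* By (6), (9) and $|\alpha_j|\le1$,

$$|x|^k\le2^kA^*(x)+2^k(|x|+b)^{(1-\eta)k}.$$

Hence there is a constant $B\ge1$ such that $|x|^k\le2^{k+1}A^*(x)$ for $|x|\ge B$. Let

$$S_k=\big\{x\in[-B,B]:A^*(x)\le(EA^*(X))^{1/2}\big\}.$$

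Using the last bound outside $[-B,B]$ and Markov's inequality inside, we find that

$$E\big[(1+|X|)^k;\ X\notin S_k\big]\quad\text{is negligible.} \tag{10}$$

*Step 2: finitely many clusters.* Passing to a subsequence, we may assume that the nonempty compact sets $S_k$ converge to a compact set $S$ in the Hausdorff metric. We claim that $S$ is finite.

Otherwise, fix an integer $N>1/\eta$. For some fixed $\rho>0$ and all large $k$ there are $x_1,\dots,x_N\in S_k$ at mutual distances at least $2\rho$. Choose positive integers $d_i\le\eta k+1$ with sum $k+1$. Since $A_k$ is monic of degree $k$, the residues of

$$A_k(z)\Big/\prod_{i=1}^N(z-x_i)^{d_i}$$

add up to 1. In computing the residue at $x_i$ we may replace $A_k$ by its Taylor polynomial at $x_i$ of degree $d_i-1$. By (5), its coefficients are $\binom kmA_{k-m}(x_i)$ with $m\le\eta k$, and these are negligible. On the circle $|z-x_i|=\rho$ the denominator has modulus at least $\rho^{k+1}$. So each residue is negligible, a contradiction.

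Next apply Markov's inequality and the first bound in (9), with $j=2\lfloor\varepsilon k\rfloor$ and $\varepsilon$ small. For each fixed $u>0$ this shows that $P\{|X|>u\}$ is exponentially small in $k$. Together with (10), it follows that $0\in S$.

Let $\theta_k\to0$ be the Hausdorff distance between $S_k$ and $S$. Write $F=F_0+F_1+F_2$, where the three terms are the restrictions of $F$ to $S_k\cap[-\theta_k,\theta_k]$, to the rest of $S_k$, and to the complement of $S_k$. The measure $F_1$ is carried within $\theta_k$ of $S\setminus\{0\}$. Its mass $p$ therefore satisfies

$$p\le e^{-\gamma k} \tag{11}$$

for some fixed $\gamma>0$, and the mass of $F_0$ tends to 1.

It now suffices to prove that $p$ is negligible. Indeed, by (10),

$$1=E|X|^k\le\theta_k^k+pB^k+\text{negligible},$$

which would be a contradiction. We may assume $S\ne\{0\}$, since otherwise $p=0$.

*Step 3: an approximate convolution inverse.* Let $\Sigma_i$ be the set of sums of $i$ elements of $S$. These sets are finite and increase with $i$. Choose three constants, in this order:

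- an integer $L_0\ge2$ with $4e^{-\gamma(L_0-1)}<1$;
- a number $\tau\in(0,1]$ not exceeding the modulus of any nonzero point of $\Sigma_{L_0}$;
- an integer $L>L_0$ with $(4/\tau)(LB+b)e^{-\gamma(L-1)}<1$.

With products and powers of measures understood as convolutions, put

$$\Gamma=\sum_{i=0}^{L-1}(-1)^iF_0^{L-1-i}F_1^i.$$

Then $\Gamma F=F_0^L-(-1)^LF_1^L+\Gamma F_2$. By (6),

$$\int y^j\,d\Gamma=\int A_j\,dF_0^L-(-1)^L\int A_j\,dF_1^L+\int A_j\,d(\Gamma F_2).$$

Let $(1-\eta/2)k\le j\le k$. The third integral on the right is negligible by (9) and (10). The second has modulus at most $p^L(LB+b)^k$.

The first integral is taken over $|y|\le L\theta_k$. Expand $A_j(y)$ by (5) about a point $x_0\in S_k\cap[-\theta_k,\theta_k]$. For $m\le\eta k/2$ the factor $A_{j-m}(x_0)$ is negligible, and for $m>\eta k/2$ the factor $(y-x_0)^m$ is negligible. The remaining factors are at most exponential in $k$, so the first integral is negligible. Thus

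$$\Big|\int y^j\,d\Gamma\Big|\le p^L(LB+b)^k+\text{negligible},\qquad (1-\eta/2)k\le j\le k. \tag{12}$$

*Step 4: a test polynomial.* The following construction comes from Turán's power sum method (Turán, 1984). Let $s_1,\dots,s_h$ be the points of $\Sigma_L$ of modulus at least $\tau$. Put

$$d=\Big\lfloor\frac{\eta k}{2h}\Big\rfloor,\qquad j_0=\lceil(1-\eta/2)k\rceil,\qquad \Pi(y)=\prod_{m=1}^h(1-y/s_m)^d.$$

Let $V$ be the Taylor polynomial of $1/\Pi$ at 0 of degree $j_0-1$, and let $q=1-\Pi V$. Then $q$ contains only powers $y^j$ with $j_0\le j\le k$. Since $1/\Pi$ is majorized coefficientwise by $(1-y/\tau)^{-hd}$,

$$|V|_\tau\le\binom{hd+j_0-1}{j_0-1}\le2^k,\qquad |\Pi|_\tau\le2^k,\qquad |q|_\tau\le4^k.$$

By (11), (12) and the choice of $L$,

$$\Big|\int q\,d\Gamma\Big|\le(4/\tau)^kp^L(LB+b)^k+\text{negligible}=p\cdot o(1)+\text{negligible}. \tag{13}$$

We now evaluate this integral directly. For $|y|\le\tau$ we have $|q(y)|\le4^k(|y|/\tau)^{j_0}$. So $|q|\le4^k$ on $[-\tau,\tau]$, and $q$ is negligible within $L\theta_k$ of 0. Within $L\theta_k$ of any $s_m$, the factor $(1-y/s_m)^d$ makes $1-q=\Pi V$ negligible.

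Put $I_i=\int q\,d(F_0^{L-1-i}F_1^i)$. The measure in $I_i$ has mass $p^i(1+o(1))$ and is carried within $L\theta_k$ of $\Sigma_i$. For $i=1$ it is carried within $L\theta_k$ of $S\setminus\{0\}$. Consequently, for large $k$:

- $I_0$ is negligible and $I_1=p(1+o(1))$;
- $|I_i|\le2p^i$ for $2\le i<L_0$, by the choice of $\tau$;
- $|I_i|\le4^kp^i=p\cdot o(1)$ for $L_0\le i<L$, by (11) and the choice of $L_0$.

Hence $\int q\,d\Gamma=-p(1+o(1))+\text{negligible}$. Comparison with (13) shows that $p$ is negligible. $\square$

**Proof of Theorem 3.** The lower bound follows from Lemmas 2 and 3, and the upper bound from (7). $\square$

From now on $F$ is fixed and $\nu=\nu(F)$. Put

$$H_k=\max\Big\{1,\ \max_{2\le m\le k}(|\kappa_m|/m!)^{1/m}\Big\}.$$

We claim that

$$\lambda_k=\sqrt{k\kappa_2/2}\ \text{ if $F$ is Gaussian},\qquad k^{1-o(1)}H_k\le\lambda_k\le kH_k\ \text{ otherwise}. \tag{14}$$

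Only the lower bound needs proof. By Marcinkiewicz's theorem there are arbitrarily large $m$ with $\kappa_m\ne0$. Fix one and let $k\ge m$. If $H_k=H_m$, the $m$th term in (4) gives $\lambda_k\ge c_mk^{1-1/m}H_k$ with $c_m>0$. If $H_k>H_m$, then $H_k$ is attained at an index exceeding $m$, and $\lambda_k\ge k^{1-1/m}H_k$. This proves (14).

Thus $\lambda_k\ge k^{1/\nu-o(1)}$ for every $F$. For $F\in\mathcal B$ the function $\log M$ is analytic at 0, so $H_k$ is bounded and $\lambda_k=k^{1/\nu+o(1)}$.

A large value of $E|A_j(X)|$ could be caused by events too rare to occur in the sample. The next lemma deals with this.

**Lemma 4.** *Let $0<\eta\le1/4$ and let $X'$ be an independent copy of $X$. For all sufficiently large $k$ there is $j\le(1+\eta)k$ such that*

$$P\big\{|A_j(X)-A_j(X')|\ge\lambda_k^{(1-2\eta)k}\big\}\ge k^{-\eta k}.$$

**Proof.** Assume $\alpha_1=0$. Fix $b>0$ and disjoint compact intervals $I,I'\subset[-b,b]$ of positive $F$-measure. Let $K$ be the largest even integer not exceeding $(1+\eta)k-1$.

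*Case 1: $H_K\le10(b+1)H_k$.* By (14), $\lambda_K\le k^{o(1)}\lambda_k$. Theorem 3 gives $j\in J$ with $E|A_j(X)|\ge(c\lambda_k)^j$. Put $Y=A_j(X)-A_j(X')$ and $s=1+\eta/2$, so that $s\le K/j$ for large $k$. Jensen's inequality and (7) give

$$E|Y|\ge(c\lambda_k)^j,\qquad \|Y\|_s\le2(8\lambda_K)^j.$$

By Hölder's inequality,

$$P\{|Y|\ge E|Y|/2\}\ge\left(\frac{E|Y|}{2\|Y\|_s}\right)^{s/(s-1)}\ge k^{-o(k)}.$$

Since $\lambda_k\to\infty$, we have $E|Y|/2\ge\lambda_k^{(1-2\eta)k}$ for large $k$.

*Case 2: $H_K>10(b+1)H_k$.* For a formal series $f$ let $\rho_m(f)=\max_{1\le i\le m}|f_i|^{1/i}$. This quantity is subadditive in $f$. If $f_0=1$, then

$$\rho_m(f)\le2\rho_m(\log f),\qquad \rho_m(\log f)\le2\rho_m(f).$$

Indeed, $e^z-1$ and $\log(1+z)$ are majorized by $z/(1-z)$, and substituting $z=t/(1-t)$ gives $t/(1-2t)$.

For $y\in I$ and $y'\in I'$ put

$$U(t)=\frac{e^{yt}-e^{y't}}{(y-y')t},\qquad W(t)=\frac{U(t)}{M(t)}=\sum_{i\ge0}\frac{A_{i+1}(y)-A_{i+1}(y')}{(y-y')(i+1)!}\,t^i.$$

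We have $\rho_m(U)\le b$, so $\rho_m(\log U)\le2b$. From $\log W=\log U-\log M$ we obtain

$$\rho_k(W)\le2(2b+H_k)\le(4b+2)H_k,\qquad H_K=\rho_K(\log M)\le2b+2\rho_K(W).$$

The second relation gives $\rho_K(W)>(4b+5)H_k$. Hence $|W_i|\ge H_k^i$ for some $i$ with $k<i\le K$. For large $k$ this implies

$$|A_{i+1}(y)-A_{i+1}(y')|\ge\operatorname{dist}(I,I')\,k!\,H_k^k\ge\lambda_k^{(1-2\eta)k}.$$

The index $i$ depends on $(y,y')$ but takes at most $k$ values. So for one value $j=i+1\le(1+\eta)k$ the required event has probability at least $F(I)F(I')/k$. $\square$

**Proof of Theorem 1.** Put

$$\bar A_j=\frac1n\sum_{i=1}^nA_j(X_i),\qquad Z(t)=\sum_{j\ge1}\bar A_j\frac{t^j}{j!},\qquad \Delta(t)=\sum_{j\ge1}(\hat\kappa_{n,j}-\kappa_j)\frac{t^j}{j!}.$$

Averaging (3) over the sample gives the formal identity

$$1+Z=e^{\Delta}. \tag{15}$$

We use the submultiplicative seminorms $[f]_m=\sum_{j\le m}|f_j|m^j$, and note that $j!\,|f_j|\le[f]_m$ for $j\le m$.

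Suppose that $m=o(\log n)$, that $\gamma>0$ is fixed, and that $|\bar A_j|\le n^{-\gamma}$ for $1\le j\le m$. For large $n$ we have $[Z]_m\le n^{-\gamma}e^m\le1/2$, so $[\Delta]_m\le2[Z]_m$ by (15). Thus

$$\max_{1\le j\le m}|\bar A_j|\le n^{-\gamma}\quad\Longrightarrow\quad\max_{1\le j\le m}|\hat\kappa_{n,j}-\kappa_j|\le n^{-\gamma+o(1)}. \tag{16}$$

Part (ii) now follows from Chebyshev's inequality, as in Kagan and Nagaev (2001). We may take $\delta<\nu$ and $k=k_n=\lfloor(\nu-\delta)l(n)\rfloor$. By (7), for $1\le j\le k$,

$$\|A_j(X)\|_2\le(8\lambda_{2k})^k=n^{(\nu-\delta)/(2\nu)+o(1)}\le n^{1/2-\delta/4+o(1)}.$$

Hence $P\{\max_{1\le j\le k}|\bar A_j|>n^{-\delta/8}\}\le kn^{-\delta/4+o(1)}\to0$, and (16) applies.

For part (i), fix $0<\eta\le1/20$ with $\nu(1+10\eta)(1+\eta)<\nu+\delta$. Let $k=k(n)\ge2$ be the least integer such that

$$\lambda_k^k\ge n^{1/2+5\eta}.$$

Then $k\to\infty$. Minimality and the bound $\lambda_{k-1}\ge k^{1/\nu-o(1)}$ give

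$$k\log k\le\big(\nu(1/2+5\eta)+o(1)\big)\log n.$$

So $k\le(\nu(1+10\eta)+o(1))l(n)$. For large $n$ we therefore have $(1+\eta)k\le K_n$ and $k^k\le n^2$. Since $(1-2\eta)(1/2+5\eta)\ge1/2+3\eta$, Lemma 4 provides $j=j(n)\le(1+\eta)k\le K_n$ with

$$P\big\{|A_j(X)-A_j(X')|\ge n^{1/2+3\eta}\big\}\ge n^{-2\eta}. \tag{17}$$

Let $\mathcal Q(\xi,u)=\sup_xP\{x\le\xi\le x+u\}$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that for independent copies $\xi_1,\dots,\xi_n$ of $\xi$,

$$\mathcal Q(\xi_1+\dots+\xi_n,u)\le C_0\big(n(1-\mathcal Q(\xi,u))\big)^{-1/2},$$

where $C_0$ is absolute. Take $\xi=A_j(X)$ and $u=n^{1/2+3\eta}/2$. By (17), $1-\mathcal Q(\xi,u)^2\ge n^{-2\eta}$, so $\mathcal Q(n\bar A_j,u)=O(n^{-1/2+\eta})$. The interval $[-n^{1+\eta},n^{1+\eta}]$ is covered by $O(n^{1/2-2\eta})$ intervals of length $u$. Therefore

$$P\{|\bar A_j|\le n^\eta\}=O(n^{-\eta}). \tag{18}$$

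It remains to pass from $\bar A_j$ to the sample cumulants. Let $m=\lfloor k/4\rfloor$. By (7) and the minimality of $k$, for $1\le i\le m$,

$$\|A_i(X)\|_2\le(8\lambda_{2m})^m\le(8\lambda_{k-1})^{k/4}\le n^{3/16+o(1)}.$$

Chebyshev's inequality and (16) with $\gamma=1/4$ show that, with probability tending to 1,

$$\max_{1\le i\le m}|\hat\kappa_{n,i}-\kappa_i|\le n^{-1/5}. \tag{19}$$

Suppose that (19) holds and that $|\hat\kappa_{n,i}-\kappa_i|\le C$ for all $i\le K_n$. Write $\Delta=\Delta^-+\Delta^+$, where $\Delta^-$ consists of the terms of degree at most $m$. Since $j=o(\log n)$, for large $n$

$$[\Delta^-]_j\le n^{-1/5}e^j\le1,\qquad [\Delta^+]_j\le Ce^j.$$

All terms of $(\Delta^+)^5$ have degree greater than $5k/4>j$. So (15) gives

$$|\bar A_j|\le[e^{\Delta^-}]_j\,[e^{\Delta^+}]_j\le e(1+Ce^j)^4=n^{o(1)}.$$

By (18), the probability of this event tends to 0. This proves part (i). $\square$

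**Proof of Theorem 2.** (i) Take $\eta$ and $j=j(n)$ as in (17). Then $E|A_j(X)|\ge n^{1/2+\eta}/2$. Put

$$\psi(x)=\tfrac12\big(\operatorname{sign}A_j(x)-E\operatorname{sign}A_j(X)\big),\qquad dG_\theta=(1+\theta\psi)\,dF,$$

for $|\theta|\le a=n^{-1/2-\eta/2}$. All these distributions lie in $\mathcal U(F,n^{-1/2})$.

The function $g(\theta)=\kappa_j(G_\theta)-\kappa_j(F)$ is a polynomial of degree at most $j$. By (3),

$$g'(0)=E\psi(X)A_j(X)=\tfrac12E|A_j(X)|.$$

Bernstein's inequality for polynomials states that $|g'(0)|\le(j/a)\max_{|\theta|\le a}|g(\theta)|$. Hence $g([-a,a])$ is an interval of length at least $n^{\eta/2}/(4j)$, which tends to infinity.

Fix $N$. For large $n$ we can choose $\theta_1,\dots,\theta_N\in[-a,a]$ so that the numbers $\kappa_j(G_{\theta_i})$ are more than $2C$ apart. The events $\{|T_{n,j}-\kappa_j(G_{\theta_i})|\le C\}$ are disjoint, so one of them has $P_F$-probability at most $1/N$. The $\chi^2$-divergence of the law of the sample under $G_{\theta_i}$ from its law under $F$ is at most $(1+a^2)^n-1\to0$. For the corresponding $i$ we thus have $\pi_n(G_{\theta_i},C)\le1/N+o(1)$. As $N$ is arbitrary, (i) follows.

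(ii) We use a standard category argument. The space $\mathcal U=\mathcal U(F,\varepsilon)$ is complete. Each $\kappa_j(G)$ is continuous on $\mathcal U$, and so is the law of the sample in total variation. Hence $\pi_n(\cdot,C)$ is upper semicontinuous, and the sets

$$\mathcal E_N=\{G\in\mathcal U:\ \pi_n(G,N)\ge1/N\ \text{ for all }n\ge N\}$$

are closed. Their union contains every $G$ such that $\liminf_n\pi_n(G,C)>0$ for some $C$. It suffices to show that each $\mathcal E_N$ has empty interior.

The set $\mathcal U$ is convex and has more than one point. It contains at most one Gaussian distribution, because the ratio of two different Gaussian densities is never bounded away from both 0 and $\infty$. So if $\mathcal E_N$ had an interior point, it would have a non-Gaussian interior point $G$ with $\|dG/dF-1\|_\infty<\varepsilon$. Then $\mathcal U(G,n^{-1/2})\subset\mathcal E_N$ for all large $n$. This contradicts part (i) applied to $G$, which is nondegenerate, has all moments finite, and has $\nu(G)=1$. $\square$
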